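# Exact Minimax Attraction Radii for Attitude Estimation on SO(3) with Scalar Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest initial error that can be tolerated, in the worst case over two classes of motions, when attitude is estimated from noise-free angular velocity and scalar measurements. The first class has two measurements sharing a body-frame or an inertial vector, under the excitation condition and misalignment bound $\epsilon$ of Melis, Berkane, Mahony and Hamel. Their complementary filter is shown to converge exponentially, for every gain, from all initial errors below $\arccos\epsilon$. No estimator can guarantee a larger radius. The second class has any number of measurements, including one, with a normalized observability Gramian of at least $\mu I_3$ on windows of length $\delta$. Here the best possible radius is $2\arctan\big(\sqrt\mu/(1+\sqrt{1-3\mu})\big)$, and a gradient complementary filter approaches it as its constant gain $k$ tends to zero. For arbitrary $k$, the radius of this filter is $\sqrt\mu/(1+k\delta)$ up to absolute constants.

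## I. Introduction

Complementary filters estimate attitude by integrating a gyroscope and correcting the result with measurements of known directions. With full vector measurements, they converge from almost every initial estimate, provided that two non-collinear directions [1] or one persistently exciting direction [2] are available. With only scalar projections of these vectors, distinct attitudes may produce the same readings. Such ambiguities are classical in static attitude determination [3]. For a dynamic estimator, they raise the question of how accurate the initial estimate must be.

Observer design for scalar measurements was taken up in [4], where a Kalman-type filter in $\mathbb R^9$ converges globally under a nine-dimensional observability condition. The Riccati observer of [5] needs only a three-dimensional Gramian condition, which even one measurement can satisfy, but its guarantee is local. Larger convergence domains and constant-gain designs are left as future work in [5].

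The closest work is [6], which introduces a constant-gain complementary filter for scalar measurements. Under persistence of excitation, it is almost globally stable when three independent inertial vectors are measured along common body-frame vectors. For two measurements with a shared vector and misalignment at most $\epsilon$, convergence is proved from initial errors up to any $\theta^\star\in(0,\pi/2)$ satisfying
$$\epsilon<\cos(\theta^\star/2)\cos\theta^\star .$$
No converse is given. The stability results of [6] cover neither a single measurement nor measurements without a shared vector.

In this work, we find the best attraction radius that any estimator can guarantee under the two-scalar hypotheses of [6] and under the Gramian condition of [5]. In the first case, the factor $\cos(\theta^\star/2)$ can be deleted, and no estimator, causal or not, improves on the resulting condition. In the second case, the optimal radius is an explicit function of the Gramian bound, and a gradient filter approaches it at low gain. For one measurement, this is the filter of [6]. We also construct periodic motions showing that its worst-case radius is inversely proportional to the gain at high gain. This last result is a nonlinear counterpart of the high-gain slowdown of linear gradient flows established in [7].

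## II. Preliminary Material

### A. Notation

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. We write $[v]_\times w=v\times w$, and $\pi_v=I_3-vv^\top$ for $v\in\mathbb S^2$. Rotations about the coordinate axes are denoted by $R_x,R_y,R_z$. The distance $d(R_1,R_2)\in[0,\pi]$ is the rotation angle of $R_1R_2^\top$. The eigenvalues $\lambda_i$ of a symmetric matrix are ordered increasingly.

For $Z=\exp(\theta[u]_\times)$ with $u\in\mathbb S^2$ and $\theta\in(0,\pi)$, set
$$Z^{s}:=\exp(s\theta[u]_\times),\qquad g:=\tan\frac\theta2,\qquad V:=\operatorname{tr}(I_3-Z)=\frac{4g^2}{1+g^2}.$$
We use two standard facts; see [8]. For every $q\in\mathbb R^3$,
$$Zq-q=2\sin\tfrac\theta2\,Z^{1/2}(u\times q)=g\,u\times(Zq+q).\tag{1}$$
A differentiable curve satisfies $\dot Z=[\Delta]_\times Z$ if and only if
$$\Delta=\dot\theta u+\sin\theta\,\dot u+(1-\cos\theta)\,u\times\dot u=\dot\theta u+2\sin\tfrac\theta2\,Z^{1/2}\dot u.\tag{2}$$
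Along such a curve,
$$\dot V=\frac{u^\top\Delta}{g}V,\qquad |\dot u|\le\frac{|\Delta|}{2\sin(\theta/2)}.\tag{3}$$

A *window* is an interval $J=[t,t+\delta]$ with $t\ge0$. Set $\langle f\rangle_J:=\delta^{-1}\int_Jf$ and $\|f\|_J:=\langle|f|^2\rangle_J^{1/2}$. If $u_J$ is the value of $u$ at the midpoint $t_J$ of $J$, then
$$\|u-u_J\|_J\le\frac{\delta}{\sqrt8}\|\dot u\|_J.\tag{4}$$
To see this, integrate $|u(s)-u_J|^2\le|s-t_J|\int_{J'}|\dot u|^2$ over each half $J'$ of $J$. Comparing the error with a frozen value in this way is a classical device in adaptive identification; see, e.g., [9].

### B. System equations and measurements

The attitude $R\in\mathbf{SO}(3)$ and the measurements satisfy
$$\dot R=R[\Omega]_\times,\qquad y_j=a_j^\top R^\top b_j,\quad j=1,\dots,m.$$
The body-frame vectors $a_j(t)$ and the inertial vectors $b_j(t)$ are known and normalized to unit length. The signals $\Omega,a_j,b_j$ are bounded and uniformly continuous. A *scenario* is a choice of these signals and of $R(0)$. Its *data* are the functions $\Omega,a_j,b_j,y_j$.

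The first class of scenarios is the one considered in Lemmas 1 and 2 of [6].

**Definition 1.** Let $m=2$ and fix one of the following configurations.

- *2b-1a:* $a_1=a_2=a$, and $|b_1\times b_2|$ is bounded away from zero. Set $q:=Ra$ and $\nu:=(b_1\times b_2)/|b_1\times b_2|$.
- *1b-2a:* $b_1=b_2=b$, and $|a_1\times a_2|$ is bounded away from zero. Set $q:=b$ and $\nu:=R(a_1\times a_2)/|a_1\times a_2|$.

For $\epsilon\in[0,1)$, the class $\mathcal A(\epsilon)$ consists of the scenarios in which $|q\times\nu|\le\epsilon$ at all times and $q$ is persistently exciting. The latter means that, for some $\delta,\mu>0$, one has $\lambda_2(\langle qq^\top\rangle_J)\ge\mu$ on every window.

The second class is defined by the observability Gramian of [5, Lemma 1], divided by $m$.

**Definition 2.** Set $q_j:=Ra_j$ and $h_j:=q_j\times b_j$. For $\mu,\delta>0$, the class $\mathcal G_m(\mu,\delta)$ consists of the scenarios such that, on every window of length $\delta$,
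$$G_J:=\frac1m\sum_{j=1}^m\langle h_jh_j^\top\rangle_J\succeq\mu I_3.\tag{5}$$

Since $|h_j|^2=1-y_j^2$, taking the trace in (5) gives
$$\frac1m\sum_{j=1}^m\langle y_j^2\rangle_J\le1-3\mu.\tag{6}$$
In particular, $\mu\le1/3$.

**Definition 3.** An *estimator* is any map that assigns a curve $\hat R(t)\in\mathbf{SO}(3)$ to an initial guess $R_0$ and a complete data record. Its *radius* on a class is the supremum of the $r\in[0,\pi]$ such that $d(\hat R(t),R(t))\to0$ for every scenario in the class and every guess with $d(R_0,R(0))<r$. The *minimax radius* of the class is the supremum of the radii of all estimators.

An estimator may be noncausal, use unlimited memory, and depend on the parameters of the class.

## III. Main Results

This section computes the minimax radii of both classes and then examines the effect of the gain. The convergence results concern the complementary filter
$$\dot{\hat R}=\hat R[\Omega]_\times+[\Delta]_\times\hat R,\qquad\hat R(0)=R_0.\tag{7}$$
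Its error $\tilde R:=\hat RR^\top$ has rotation angle $\theta$ and satisfies $\dot{\tilde R}=[\Delta]_\times\tilde R$.

The innovation of [6] groups the measurements by inertial vector. Let the columns of $\Lambda_i$ be the body-frame vectors paired with $b_i$. Then
$$\Delta=k\sum_i[S^\dagger b_i]_\times\hat R(\Lambda_i^\top)^\dagger\big(\Lambda_i^\top\hat R^\top b_i-\Lambda_i^\top R^\top b_i\big),\qquad S=\sum_ib_ib_i^\top,\tag{8}$$
where $k>0$ and $\dagger$ denotes the pseudoinverse. As computed in the appendix of [6], in the 2b-1a and 1b-2a configurations this becomes, respectively,
$$\Delta=k\,\big(\pi_\nu(\tilde Rq-q)\big)\times\tilde Rq,\qquad \Delta=k\,q\times\tilde R\pi_\nu(\tilde R^\top q-q).\tag{9}$$

For general measurements we use the plain gradient innovation, in the spirit of [10]:
$$\Delta=\frac km\sum_{j=1}^m\tilde y_j\,b_j\times\hat Ra_j,\qquad\tilde y_j:=a_j^\top\hat R^\top b_j-y_j.\tag{10}$$
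For $m=1$, (8) and (10) coincide. With either innovation, $\tilde R=I_3$ is an equilibrium. By uniqueness, no other solution reaches it in finite time, so the proofs may assume $\theta>0$.

### A. Two scalar measurements

**Theorem 1 (Exact radius under a misalignment bound).** *Let $\epsilon\in[0,1)$ and $\rho:=\arccos\epsilon$. The following hold in either configuration of Definition 1.*

*(i) For every scenario in $\mathcal A(\epsilon)$ and every $k>0$, the filter (7), (8) started with $\theta(0)<\rho$ has a nonincreasing error angle that converges exponentially to zero.*

*(ii) No estimator has a radius larger than $\rho$ on $\mathcal A(\epsilon)$.*

*Thus the minimax radius of $\mathcal A(\epsilon)$ is $\arccos\epsilon$, and the filter attains it at every gain.*

*Proof.* (i) Let $Z=\tilde R$ in the 2b-1a configuration and $Z=\tilde R^\top$ in the 1b-2a configuration. In the latter case $\dot Z=-[Z\Delta]_\times Z$. By (9), both cases give
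$$\dot Z=[\Delta_0]_\times Z,\qquad\Delta_0=k\,\big(\pi_\nu(Zq-q)\big)\times Zq.$$
As in [6], we use the trace potential $V$. Let $u$ be the axis of $Z$ and $x:=u\times q$. By (1),
$$u^\top\Delta_0=-2k\sin\tfrac\theta2\,(Z^{1/2}x)^\top\pi_\nu Zx.$$
Since $x\perp u$, (3) gives
$$\dot V=-2k\cos\tfrac\theta2\Big(|x|^2\cos\tfrac\theta2-(\nu^\top Z^{1/2}x)(\nu^\top Zx)\Big)V.$$

Since $x\perp q$, one has $|\nu^\top x|\le\epsilon|x|$. Hence a nonzero $x$ makes an angle of at least $\rho$ with both $\nu$ and $-\nu$. The rotation $Z^s$ turns $x$ through the angle $s\theta$. For $\theta<\rho$ and $s\in[0,1]$, the triangle inequality on the sphere therefore yields
$$|\nu^\top Z^sx|\le|x|\cos(\rho-s\theta).$$
Apply this with $s=1/2$ and $s=1$, and expand $\cos\frac\theta2=\cos\big((\rho-\frac\theta2)-(\rho-\theta)\big)$. The result is
$$\dot V\le-2k\,c(\theta)\,|x|^2V,\qquad c(\theta):=\cos\tfrac\theta2\,\sin(\rho-\tfrac\theta2)\,\sin(\rho-\theta).\tag{11}$$
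The function $c$ is positive and decreasing on $[0,\rho)$. Thus $\theta$ is nonincreasing and $c(\theta(t))\ge c(\theta(0))>0$.

Let $\delta,\mu$ be the excitation constants of $q$. The matrix $\langle qq^\top\rangle_J$ has trace one, so its largest eigenvalue is at most $1-\mu$, and $\|u_J\times q\|_J\ge\sqrt\mu$. By (1) and (3), $|\dot u|\le k|x|$. Then (4) gives
$$\sqrt\mu\le\|x\|_J+\|u-u_J\|_J\le(1+k\delta/\sqrt8)\,\|x\|_J.$$
Integrating (11) over $J$ proves exponential convergence:
$$V(t+\delta)\le V(t)\exp\Big(-\frac{2k\delta\mu\,c(\theta(0))}{(1+k\delta/\sqrt8)^2}\Big).$$

(ii) Consider the two motions
$$R_\pm(t)=R_z(t\pm\rho),\qquad\Omega=e_3.\tag{12}$$
In the 2b-1a configuration take $a=e_1$, $b_1=R_z(t)e_1$ and $b_2=e_3$. In the 1b-2a configuration take $b=R_z(t)e_1$, $a_1=e_1$ and $a_2=e_3$.

In each case $q$ rotates uniformly on the equator and $|q\times\nu|=\cos\rho=\epsilon$. Both motions therefore belong to $\mathcal A(\epsilon)$, and both produce $y_1=\cos\rho$ and $y_2=0$.

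The guess $R_0=I_3$ is at distance $\rho$ from $R_+(0)$ and from $R_-(0)$. An estimator returns the same curve in the two scenarios. Since $d(R_+(t),R_-(t))=2\rho$ for all $t$, it fails in at least one of them. ∎

**Remark 1.** The two motions in (12) have opposite signs of $\nu^\top q$, which the hypotheses of [6] leave unspecified. If this sign were known, the full vector could be reconstructed and [2] would apply.

**Remark 2 (Constant sensing vectors).** For $\epsilon>0$, the 2b-1a minimax radius is unchanged when $a,b_1,b_2$ are required to be constant. Take $a=b_1=e_1$, $b_2=e_3$ and
$$R_\pm=R_z(\pm\rho')R_y(\psi),\qquad\psi=\psi_0\sin t,\qquad\rho'\in(\rho,\pi/2).$$
The data coincide, and $q$ is persistently exciting. For small $\psi_0>0$ one has $|\nu^\top q|=\sin\rho'\cos\psi\ge\sin\rho$, so both scenarios lie in $\mathcal A(\epsilon)$. No estimator has a radius above $\rho'$, and $\rho'$ may be arbitrarily close to $\rho$.

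**Remark 3 (Unambiguous data).** For $\epsilon>0$, the radius of the 2b-1a filter is also unchanged on the subclass whose data determine $R$ uniquely. Use (12) with $\rho'\in(\rho,\pi/2)$ in place of $\rho$, and let $K$ be the closed ball of radius $\rho''\in(0,\rho')$ about $R_-(0)$. By (i), the time-$2\pi$ map of the filter sends $K$ into its interior. This persists under small $2\pi$-periodic perturbations of $a$ and $b_1$, with outputs generated by $R_+$. The perturbed scenario stays in $\mathcal A(\epsilon)$.

The products $bq^\top$, with $b$ and $q$ in any two nonempty open subsets of $\mathbb S^2$, span $\mathbb R^{3\times3}$. The perturbation can therefore be chosen so that the matrices $b_1(t)q(t)^\top$ span $\mathbb R^{3\times3}$, and then the data determine $R_+$. Nevertheless, every solution starting in $K$ returns to $K$ after each period and does not converge to $R_+$. The distance from $K$ to $R_+(0)$ is $2\rho'-\rho''$, which can be arbitrarily close to $\rho$.

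**Example 1 (Two-satellite Doppler measurements).** In Example 2 of [6], $\nu=e_2$ and $q=(\cos\psi,\sin\psi,0)$, where $\psi=-\pi/2+\psi_0\sin\omega t$. Thus $\epsilon=\sin\psi_0$, and Theorem 1 gives convergence for $\theta(0)<\pi/2-\psi_0$.

The inverted motion $R_x(\pi)R(t)$ has the same data and also lies in $\mathcal A(\epsilon)$. By Theorem 1, it attracts an open ball of the same radius. The filter is therefore not almost globally convergent in that example, at any gain.

### B. Any number of scalar measurements

In general, $V$ need not decrease monotonically. The next lemma bounds its growth in terms of the measured outputs, which (6) controls.

**Lemma 1.** *Consider the filter (7), (10) with $\theta\in(0,\pi)$. Let $u$ be the axis of $\tilde R$, and set $\hat q_j:=\tilde Rq_j$, $w_j:=b_j^\top(u\times q_j)=u^\top h_j$ and $\hat w_j:=b_j^\top(u\times\hat q_j)$. Define*
$$D:=\frac1m\sum_j(w_j^2+3\hat w_j^2),\qquad Y:=\frac1m\sum_j(1+|y_j|)^2.$$
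*Then*
$$\dot V\le-\frac k2\,(D-g^2Y)\,V.\tag{13}$$
*If $\theta\le\pi/3$, then also $|\dot u|\le\frac23k\sqrt D$.*

*Proof.* By (1), $\tilde y_j=b_j^\top(\hat q_j-q_j)=g(w_j+\hat w_j)$. Also $u^\top(b_j\times\hat q_j)=-\hat w_j$. Hence (3) gives
$$\frac{\dot V}V=-\frac km\sum_j\hat w_j(w_j+\hat w_j)=-\frac k{2m}\sum_j\big(w_j^2+3\hat w_j^2-(\hat w_j-w_j)^2\big).$$
Using (1) again, together with $u^\top q_j=u^\top\hat q_j$,
$$\hat w_j-w_j=-g\,b_j^\top\pi_u(q_j+\hat q_j)=-g\big(y_j+b_j^\top(I_3-2uu^\top)\hat q_j\big).$$
The matrix $I_3-2uu^\top$ is orthogonal, so $|\hat w_j-w_j|\le g(1+|y_j|)$. This proves (13).

Finally, $(w_j+\hat w_j)^2\le\frac43(w_j^2+3\hat w_j^2)$ implies $|\Delta|\le2kg\sqrt{D/3}$. By (3), $|\dot u|\le k\sqrt{D/3}/\cos(\theta/2)$, which is at most $\frac23k\sqrt D$ for $\theta\le\pi/3$. ∎

**Theorem 2 (Exact radius under a Gramian bound).** *Let $m\ge1$, $\mu\in(0,1/3]$ and $\delta>0$, and set*
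$$g_\mu:=\frac{\sqrt\mu}{1+\sqrt{1-3\mu}},\qquad\rho_\mu:=2\arctan g_\mu.$$

*(i) For every scenario in $\mathcal G_m(\mu,\delta)$ and every $k>0$, the equilibrium $\tilde R=I_3$ of the filter (7), (10) is stable. The error converges exponentially to it whenever*
$$\tan\frac{\theta(0)}2<\frac{g_\mu}{1+k\delta/2}.\tag{14}$$

*(ii) No estimator has a radius larger than $\rho_\mu$ on $\mathcal G_m(\mu,\delta)$.*

*Thus the minimax radius of $\mathcal G_m(\mu,\delta)$ is $\rho_\mu$, and the radius of the filter tends to it as $k\to0$.*

Appendix A contains the proof. The minimax radius depends on neither $m$ nor $\delta$. It is asymptotic to $\sqrt\mu$ as $\mu\to0$ and equals $60^\circ$ at $\mu=1/3$.

**Remark 4.** If $\frac1m\sum_jh_jh_j^\top\succeq\mu I_3$ at every instant, then (5) holds for all $\delta>0$. The filter then converges from every $\theta(0)<\rho_\mu$ at every gain. This situation requires $m\ge3$, and for each such $m$ the radius remains optimal, because the scenarios in Appendix A can be taken static.

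**Remark 5.** In either configuration of Definition 1, orthonormalizing the two unshared vectors turns (9) into (10) with gain $2k$. If the orthonormalized measurements satisfy (5), Theorem 2 gives an explicit region of attraction for the two-scalar filter of [6] without any misalignment bound.

The next example explains why Theorem 2 uses (10) in place of (8).

**Example 2 (Instability without common body-frame vectors).** Let $R\equiv I_3$, $Q=R_z(2\pi/3)$, and
$$a_j=\tfrac13Q^j(2,1,2)^\top,\qquad b_j=\tfrac1{\sqrt{10}}Q^j(1,0,3)^\top,\qquad j=1,2,3.$$
Then $h_j=Q^j(3,-4,-1)^\top/\sqrt{90}$ and $G_J=\operatorname{diag}(\frac5{36},\frac5{36},\frac1{90})$. By Remark 4, innovation (10) converges at every gain from all errors below $\rho_{1/90}\approx6.08^\circ$.

For innovation (8), $S=\operatorname{diag}(\frac3{20},\frac3{20},\frac{27}{10})$. With $\tilde R=\exp([\xi]_\times)$, the linearized error equation is
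$$\dot\xi=-k\sum_j(a_j\times S^{-1}b_j)(a_j\times b_j)^\top\xi .$$
Here $b_j^\top S^{-1}b_j=1$ and $(a_j^\top b_j)(a_j^\top S^{-1}b_j)=112/81$. The system matrix has trace $-3k(1-112/81)=31k/27>0$, so the true attitude is unstable at every gain. In particular, the assumption of common body-frame vectors in Theorem 1 of [6] cannot be removed.

### C. Dependence on the gain

The guarantee (14) weakens as the gain grows. The last result shows that this loss is real and has the stated order.

**Theorem 3 (High-gain loss of attraction).** *Let $\mu\in(0,1/3]$ and $k\delta\ge100$. There is a smooth $\delta$-periodic scenario in $\mathcal G_1(\mu,\delta)$, with a constant body-frame vector, in which the filter (7), (10) has a solution of constant error angle satisfying*
$$0<\tan\frac\theta2\le\frac{57\sqrt\mu}{k\delta}.$$
*Consequently, for all $m\ge1$, $\mu\in(0,1/3]$ and $k,\delta>0$, the radius $r_k$ of this filter on $\mathcal G_m(\mu,\delta)$ satisfies*
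$$\frac{\sqrt\mu}{2+k\delta}\le\tan\frac{r_k}2\le\frac{101\sqrt\mu}{1+k\delta}.\tag{15}$$

Appendix B contains the proof. In the construction, the innovation moves the error axis around a closed curve and leaves the error angle unchanged.

## IV. Numerical Illustration

The values below are evaluations of the formulas above; no simulation is involved. The first table uses the misalignment bounds of the two simulations in [6].

| Configuration | $\epsilon$ | Radius in [6] | Minimax radius |
|---|---|---|---|
| Two satellites (2b-1a) | $\sin15^\circ$ | $71.4^\circ$ | $75^\circ$ |
| Two radar beams (1b-2a) | $\sqrt{1-\cos^2 25^\circ\sin^2 25^\circ}$ | $20.23^\circ$ | $22.52^\circ$ |

Under the same hypotheses, these guarantees can thus be improved by a few degrees and no further. An individual motion may have a larger basin.

The second table evaluates Theorem 2 and applies, in particular, to a single measurement.

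| $\mu$ | $0.01$ | $0.1$ | $0.25$ | $1/3$ |
|---|---|---|---|---|
| Minimax radius $\rho_\mu$ | $5.8^\circ$ | $19.5^\circ$ | $36.9^\circ$ | $60^\circ$ |
| Guarantee (14) at $k\delta=1$ | $3.8^\circ$ | $13.1^\circ$ | $25.1^\circ$ | $42.1^\circ$ |

## V. Conclusion

This paper determined two minimax attraction radii for noise-free attitude estimation from scalar measurements. Under the two-scalar hypotheses of [6], the radius is $\arccos\epsilon$, and the filter of [6] attains it at every gain (Theorem 1). Under a normalized Gramian bound $\mu$, the radius is $\rho_\mu$ for any number of measurements, and the gradient filter approaches it at low gain (Theorem 2). At a fixed gain, the worst-case radius of that filter has order $\sqrt\mu/(1+k\delta)$ (Theorem 3); its exact value is not determined here.

On these two classes, additional observer states or Riccati gains cannot enlarge the guaranteed ball beyond what suitably tuned constant-gain filters approach.

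## VI. Appendix

### A. Proof of Theorem 2

*Part (i).* Set
$$\kappa:=k\delta,\qquad\Gamma:=1+\sqrt{1-3\mu},\qquad g_0:=g(0),\qquad\bar g:=g_0\,\frac{1+\kappa/2}{1+\kappa/4}.$$
Then $g_0<\bar g<2g_0$, and (14) is equivalent to
$$\eta:=\frac{\mu}{(1+\kappa/4)^2}-\Gamma^2\bar g^2>0.\tag{16}$$
In particular, $\bar g^2<1/3$. By (6) and Minkowski's inequality, $\langle Y\rangle_J\le\Gamma^2$ on every window.

Let $J=[n\delta,(n+1)\delta]$ and suppose that $g(n\delta)\le g_0$. We first show that $g<\bar g$ on $J$. As long as $g\le\bar g$, (13) gives
$$\frac{\dot g}g=\frac{1+g^2}2\,\frac{\dot V}V\le\frac k3\,\bar g^2Y.$$
Integrate, and use (16), $\mu\le1/3$ and $(1+\kappa/4)^2\ge1+\kappa/2$:
$$\log\frac g{g_0}\le\frac\kappa3\Gamma^2\bar g^2<\frac{\kappa/9}{1+\kappa/2}<\frac{\kappa/4}{1+\kappa/2}=1-\frac{g_0}{\bar g}\le\log\frac{\bar g}{g_0}.$$
Thus $g$ cannot reach $\bar g$ in $J$. It follows that $\theta<\pi/3$ on $J$.

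Next, $|u_J^\top h_j|\le|w_j|+|u-u_J|$. Take the root mean square over $j$ and over $J$. By (5), (4) and Lemma 1,
$$\sqrt\mu\le\langle D\rangle_J^{1/2}+\|u-u_J\|_J\le\Big(1+\frac{2\kappa}{3\sqrt8}\Big)\langle D\rangle_J^{1/2}\le\Big(1+\frac\kappa4\Big)\langle D\rangle_J^{1/2}.$$
Integrating (13) over $J$ now gives
$$V((n+1)\delta)\le e^{-\kappa\eta/2}\,V(n\delta).$$
Hence $g((n+1)\delta)\le g_0$, and the argument applies to every $n\ge0$ by induction.

Within each window, (13) gives $V(t)\le e^{\kappa\Gamma^2\bar g^2/2}V(n\delta)$, so $V$ decays exponentially. The bound $g(t)<2g(0)$ proves stability.

*Part (ii).* Write $\rho=\rho_\mu\in(0,\pi/3]$. The definition of $g_\mu$ implies
$$\sqrt\mu=\frac{2g_\mu}{1+3g_\mu^2}=\frac{\sin\rho}{2-\cos\rho}.$$
Define $\alpha,\beta>0$ by $\alpha^2=1/(2-\cos\rho)$ and $\beta^2=1-\alpha^2=\alpha^2(1-\cos\rho)$. With $\omega=2\pi/\delta$ and $\phi_j=2\pi j/m$, take
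$$R_\pm(t)=R_z(\omega t\pm\rho),\qquad a_j=R_z(\phi_j)\begin{bmatrix}\alpha\\0\\-\beta\end{bmatrix},\qquad b_j(t)=R_z(\omega t+\phi_j)\begin{bmatrix}\alpha\\0\\\beta\end{bmatrix}.$$
Both motions have $\Omega=\omega e_3$ and $y_j=\alpha^2\cos\rho-\beta^2$, so their data coincide. Moreover,
$$h_j=R_z(\omega t+\phi_j)\begin{bmatrix}\pm\alpha\beta\sin\rho\\-\alpha\beta(1+\cos\rho)\\\mp\alpha^2\sin\rho\end{bmatrix}.$$
The squared vertical component is $\alpha^4\sin^2\rho=\mu$. The squared norm of the horizontal component is
$$2\alpha^2\beta^2(1+\cos\rho)=2\alpha^4\sin^2\rho=2\mu.$$
Every window contains one full turn, so $G_J=\mu I_3$ for both motions. For $m\ge3$, averaging over $j$ already gives this identity, and one may also take $\omega=0$.

Both scenarios thus belong to $\mathcal G_m(\mu,\delta)$. The guess $I_3$ is at distance $\rho$ from both initial attitudes, and the attitudes remain $2\rho$ apart. Every estimator fails in at least one of the two scenarios. ∎

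### B. Proof of Theorem 3

*Step 1: realizing a prescribed motion of the error axis.* Fix $g=\tan(\theta/2)\in(0,1/3]$ and define
$$f(g):=g(1+g^2)\sqrt{1-g^2}.$$
Since $f(g)^2=g^2(1+g^2-g^4-g^6)$, the function $f$ is strictly increasing on $[0,1/3]$ and satisfies $f(g)\ge g$ there.

Let $u(t)$ be a smooth $\delta$-periodic curve on $\mathbb S^2$ with constant speed $v=kf(g)/2$. Set $\tau:=\dot u/v$, $n:=\tau\times u$ and $Z:=\exp(\theta[u]_\times)$. Then $u\times n=\tau$, $n\times\tau=u$, and
$$n_\pm:=Z^{\pm1/2}n=\cos\tfrac\theta2\,n\pm\sin\tfrac\theta2\,\tau.$$
With $\gamma:=\sqrt{\cos\theta}$, define the unit vectors
$$b:=\frac{n_++\gamma u}{\sqrt{1+\gamma^2}},\qquad q:=\frac{n_--\gamma u}{\sqrt{1+\gamma^2}}.$$
They are orthogonal because $n_+^\top n_-=\cos\theta=\gamma^2$. Take $R:=[\,q\ \ b\ \ q\times b\,]$ and $a:=e_1$. This defines a smooth periodic scenario with $Ra=q$ and $y\equiv0$.

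We claim that $\hat R=ZR$ solves (7), (10). Since $Zq=(n_+-\gamma u)/\sqrt{1+\gamma^2}$,
$$\tilde y=b^\top Zq=\frac{1-\gamma^2}{1+\gamma^2}=g^2,\qquad b\times Zq=\frac{2\gamma}{1+\gamma^2}\,u\times n_+=\sqrt{1-g^4}\,Z^{1/2}\tau.$$
Using $\sin(\theta/2)=g/\sqrt{1+g^2}$ and the choice of $v$, we obtain
$$\Delta=kg^2\sqrt{1-g^4}\,Z^{1/2}\tau=2\sin\tfrac\theta2\,Z^{1/2}\dot u.$$
This is (2) with $\dot\theta=0$, which proves the claim.

To compute the Gramian, use $n_+\times n_-=-\sin\theta\,u$ and $1+\gamma^2=2\cos^2(\theta/2)$. These give
$$h=q\times b=g\,u-\sqrt{1-g^2}\,\tau.$$
The cross term $u\tau^\top+\tau u^\top=v^{-1}\frac d{dt}(uu^\top)$ has zero mean over a period. On every window, therefore,
$$G_J=(1-g^2)\langle\tau\tau^\top\rangle_J+g^2\langle uu^\top\rangle_J,\qquad\operatorname{tr}G_J=1.\tag{17}$$

*Step 2: choosing the curve.* Let $\ell_1:=4\sqrt\mu\le4/\sqrt3<\pi$. For $\ell\in(0,\ell_1]$, consider the three-petal curve
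$$U_\ell(s)=\big(\sin\varphi\cos s,\ \sin\varphi\sin s,\ \cos\varphi\big)^\top,\qquad\varphi(s)=\ell\cos3s.$$
It is smooth and $\pi$-periodic, and $U_\ell(s+\pi/3)=R_z(4\pi/3)U_\ell(s)$. It is regular, since $|U_\ell'|^2=\varphi'^2+\sin^2\varphi>0$. By the Cauchy–Schwarz inequality, its length satisfies
$$L(\ell)\le\Big(\pi\int_0^\pi(\varphi'^2+\varphi^2)\,ds\Big)^{1/2}=\pi\sqrt5\,\ell.$$

Let $u(t)$ traverse this curve at constant speed with period $\delta$. Step 1 then requires $f(g)=2L(\ell)/(k\delta)$. For $k\delta\ge100$,
$$\frac{2L(\ell)}{k\delta}\le\frac{8\pi\sqrt5\sqrt\mu}{k\delta}<\frac{57\sqrt\mu}{k\delta}<\frac13.$$
The equation thus has a unique solution $g(\ell)\in(0,1/3)$. This solution is continuous in $\ell$, tends to zero with $\ell$, and is at most $57\sqrt\mu/(k\delta)$.

*Step 3: meeting the Gramian bound.* By (17) and the threefold symmetry,
$$G_J=\operatorname{diag}\Big(\frac{1-\sigma}2,\frac{1-\sigma}2,\sigma\Big),\qquad\sigma(\ell)=(1-g^2)\langle\tau_3^2\rangle_J+g^2\langle u_3^2\rangle_J.$$
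The function $\sigma$ is continuous. Since $|\tau_3|\le|\sin\varphi|\le\ell$, it tends to zero as $\ell\to0$.

The total variation of $u_3$ over one period is $6(1-\cos\ell)$, so $\langle|\tau_3|\rangle_J=6(1-\cos\ell)/L(\ell)$. The function $(1-\cos\ell)/\ell^2$ decreases on $(0,\pi)$, and $\cos(4/\sqrt3)<-2/3$. Hence $1-\cos\ell_1\ge5\ell_1^2/16$. At $\ell=\ell_1$ this yields
$$\langle\tau_3^2\rangle_J\ge\langle|\tau_3|\rangle_J^2\ge\Big(\frac{15\,\ell_1}{8\pi\sqrt5}\Big)^2=\frac{45}{4\pi^2}\,\mu>\frac98\,\mu.$$
As $1-g^2\ge8/9$, we have $\sigma(\ell_1)>\mu$. Some $\ell\in(0,\ell_1)$ therefore satisfies $\sigma(\ell)=\mu$. For this value $G_J\succeq\mu I_3$, because $(1-\mu)/2\ge\mu$. This proves the first assertion.

*Step 4: proof of (15).* The lower bound follows from (14) and $g_\mu\ge\sqrt\mu/2$. For $k\delta\ge100$, the upper bound follows from the construction above, since repeating a measurement $m$ times changes neither (5) nor (10). For $k\delta<100$, it follows from Theorem 2(ii) and $g_\mu\le\sqrt\mu$. ∎

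## References

[1] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, no. 5, 2008.

[2] J. Trumpf, R. Mahony, T. Hamel, and C. Lageman, "Analysis of non-linear attitude observers for time-varying reference measurements," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[3] M. D. Shuster, "Deterministic three-axis attitude determination," *J. Astronaut. Sci.*, vol. 52, no. 3, 2004.

[4] H. Alnahhal, S. Benahmed, S. Berkane, and T. Hamel, "Attitude estimation using scalar measurements," *IEEE Control Syst. Lett.*, 2025.

[5] A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane, and T. Hamel, "Scalar-measurement attitude estimation on SO(3) with bias compensation," arXiv:2603.02478, 2026.

[6] A. Melis, S. Berkane, R. Mahony, and T. Hamel, "Complementary filtering on SO(3) for attitude estimation with scalar measurements," arXiv:2604.08099, 2026.

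[7] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[8] M. D. Shuster, "A survey of attitude representations," *J. Astronaut. Sci.*, vol. 41, no. 4, 1993.

[9] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

[10] C. Lageman, J. Trumpf, and R. Mahony, "Gradient-like observers for invariant dynamics on a Lie group," *IEEE Trans. Autom. Control*, vol. 55, no. 2, 2010.
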